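# A Short Convergence Proof for Policy Gradients with Learned Action Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Chandak et al. (2019) states that their algorithm PG-RA, which trains a critic, an action representation and a policy together, converges almost surely to the constrained stationary points of the return. Arguments of this kind usually pass through differential equations and a separate theory of projected dynamics. We replace both with one estimate: many small, noisy projected steps agree to first order with a single projected step. The estimate handles all three timescales and nonconvex constraint sets. The theorem as printed omits conditions that its proof relies on, and we show that it is false without them. We state those conditions and prove the full conclusion under them.

## 1 Introduction

An agent with thousands of available actions can learn faster if it treats similar actions alike. Chandak et al. (2019) achieve this with an *internal policy* that chooses a point in an embedding space, and a learned decoder that turns the point into an action. Their main guarantee, Theorem 2 of that paper, says that learning both components alongside a critic preserves almost sure convergence.

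Their argument interpolates the iterates on three clocks, compares them with solutions of ordinary differential equations (ODEs), and imports the tracking results of Borkar (2009). The projection of the policy parameters needs further theory, because it makes the limiting vector field discontinuous.

We observe that there is no need to follow a trajectory. It suffices to know the direction in which the iterates leave one of their own limit points. A telescoping sum of squared distances identifies that direction, and a level-crossing argument then shows that it is zero. The only outside results used, beyond calculus, are the Karush–Kuhn–Tucker (KKT) conditions and the martingale convergence theorem.

After the background and related work, we present:

- The convergence theorem, with the conditions used by its original proof made explicit.
- A complete proof that uses no interpolation, Gronwall inequality, compactness of paths or existence theory for projected ODEs. The mean updates need only be continuous.
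- A two-state counterexample showing that the five assumptions in the printed statement are not sufficient on their own.

## 2 Background

Consider a finite Markov decision process (MDP) with bounded rewards and discount $\gamma\in[0,1)$. In state $S_t$, the internal policy, with parameters $\theta$, draws an embedding $E_t\sim\pi_i(\cdot|S_t)$. The assumptions listed in the original theorem are the following.

**A1–A2.** Given $E_t$, the action is conditionally independent of $(S_t,S_{t+1})$ and equals $f(E_t)$ for a deterministic map $f$.

**A3.** The density $\pi_i(e|s)$ is continuously differentiable in $\theta$.

**A4.** The policy parameters are projected onto a compact set $\mathcal C=\{x:c_j(x)\le0 \text{ for all } j\}$, defined by finitely many $C^1$ functions. At each boundary point, the active constraints have linearly independent gradients.

**A5.** The critic parameters $\omega_t$ and the representation parameters $\phi_t$ are almost surely bounded.

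Let $J_i(\theta)$ be the expected discounted return of $\pi_i$ composed with $f$. Let $\Gamma(w)$ be any nearest point to $w$ in $\mathcal C$, and define

$$
\hat\Gamma_x(g)=\lim_{s\downarrow0}\frac{\Gamma(x+sg)-x}{s},\qquad
\hat{\mathcal Z}=\{x\in\mathcal C:\hat\Gamma_x(\nabla J_i(x))=0\}.
$$

Lemma 1 shows that the limit exists. Write $\delta_t=R_t+\gamma v_{\omega_t}(S_{t+1})-v_{\omega_t}(S_t)$ for the temporal-difference (TD) error, and $\hat P_\phi$ for the model that predicts an action from a transition. The PG-RA updates are

$$
\begin{aligned}
\omega_{t+1}&=\omega_t+\alpha^\omega_t\,\delta_t\nabla_\omega v_{\omega_t}(S_t),\\
\phi_{t+1}&=\phi_t+\alpha^\phi_t\,\nabla_\phi\log\hat P_{\phi_t}(A_t|S_t,S_{t+1}),\\
\theta_{t+1}&=\Gamma\big(\theta_t+\alpha^\theta_t\,\delta_t\nabla_\theta\log\pi_i(E_t|S_t)\big).
\end{aligned}\tag{1}
$$

The original appendix prints the opposite sign in the second line and applies $\hat\Gamma$ to the increment in the third. We follow that paper's Algorithm 1, which minimizes the prediction loss, and A4, which projects the iterate.

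## 3 Related Work

**Multiple timescales:** Borkar (1997, 2009) developed the ODE analysis, and Deb and Bhatnagar (2021) extended it to any number of timescales. Vidyasagar (2026) gives a martingale proof for two unprojected recursions. It also yields boundedness and rates, but assumes global exponential stability, which excludes multiple stationary policies.

**Projection:** The classical treatment is that of Kushner and Clark (1978), whose noise condition we use. Borowski and Miasojedow (2025) repair a gap in a standard textbook proof for boxes. Singh, Borkar and Moulines (2026) treat two timescales on convex polyhedra through the Skorokhod map. Davis et al. (2020) allow nonconvex constraints and work with differential inclusions. Our Lemma 2 takes the place of these continuous-time constructions.

**Borrowed techniques:** The level-crossing argument in Lemma 3 goes back to Nurminskii (1972). Ermoliev and Norkin (1998) use that approach for constrained stochastic gradient methods, and theirs is the closest precedent for our proof. The condition on stationary values is standard (Benaïm, 1999). Lemma 1 is known geometry; its first part is a form of subsmoothness (Aussel et al., 2005). Comparing reflected paths by squared distance is an idea familiar from Tanaka (1979). Our contribution is to make the comparison with a single projected step, and to obtain all three timescales from it.

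**Biased updates:** That actor-critic updates may fail to be gradients is well known. Bhatnagar et al. (2009) account for critic error by proving convergence to a neighborhood of the stationary set. Nota and Thomas (2020) study the bias caused by dropping discount factors. Our counterexample is an instance of the first phenomenon.

## 4 Convergence without Differential Equations

We first state the conditions, then give three deterministic lemmas about a single recursion, and finally apply them to PG-RA.

### 4.1 Requirements on the Updates

Write $\zeta_t=(\omega_t,\phi_t,\theta_t)$, and let $\mathcal F_t$ be the history before update $t$.

**R1 (Steps and noise).** Each step-size sequence is deterministic and positive, with infinite sum and finite sum of squares. Also $\alpha^\theta_t/\alpha^\phi_t\to0$ and $\alpha^\phi_t/\alpha^\omega_t\to0$. The three update directions in (1) equal continuous functions $F_\omega(\zeta_t)$, $F_\phi(\phi_t,\theta_t)$ and $F_\theta(\zeta_t)$, plus martingale differences with conditional second moments at most $D(1+|\zeta_t|^2)$.

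**R2 (Critic).** We have $F_\omega=b(\phi,\theta)-A(\phi,\theta)\omega$, where $u^\top A(\phi,\theta)u>0$ for all $u\ne0$.

**R3 (Representation).** We have $F_\phi=-\nabla_\phi L$ for a continuous function $L(\phi,\theta)$ that is zero wherever $F_\phi$ is zero.

**R4 (Policy gradient).** The function $J_i$ is $C^1$ near $\mathcal C$, and $F_\theta=\nabla J_i(\theta)$ wherever $F_\omega=0$ and $F_\phi=0$.

**R5 (Stationary values).** The set $J_i(\hat{\mathcal Z})$ contains no interval of positive length.

These come from what is assumed or asserted in Appendix C of Chandak et al. (2019), whose auxiliary assumptions we call B1–B5.

- R1 is their noise model together with B2, with Lipschitz continuity weakened to continuity. Appendix E also covers states sampled along a trajectory.
- R2 is the linear TD setting in which they verify B4. For independent features and a stationary state distribution, Cauchy–Schwarz gives $u^\top Au\ge(1-\gamma)\mathbf E[v_u(S)^2]>0$.
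- R3 follows from their B3, which gives the supervised loss $\mathcal L$ a unique critical point $\mu_1(\theta)$, continuous in $\theta$. Take $L=\mathcal L(\phi,\theta)-\mathcal L(\mu_1(\theta),\theta)$. It is continuous because it is the integral of $-F_\phi$ along a segment.
- R4 is their assertion that the policy follows its true gradient once the other two components have converged.
- R5 replaces B5, their requirement of global, or alternatively local, asymptotic stability for the policy's equilibria. Asymptotically stable equilibria are isolated, so they have countably many values.

R5 is automatic when $J_i$ and the $c_j$ are smooth, by Sard's theorem on each face of $\mathcal C$. In contrast, R3 and R4 are real restrictions, and we do not claim them for arbitrary networks or bilinear models.

### 4.2 One Projected Step

In Sections 4.2–4.4, $\mathcal C$ is either as in A4 or the whole space. In the latter case $\Gamma$ and $\hat\Gamma_x$ are the identity.

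**Lemma 1.** *Let $x\in\mathcal C$.*

*(a) For every $\varepsilon>0$, all $w$ and all $v\in\mathcal C$ sufficiently near $x$ satisfy*

$$
\langle w-\Gamma w,\;v-\Gamma w\rangle\le\varepsilon\,|w-\Gamma w|\,|v-\Gamma w|.\tag{2}
$$

*(b) For every $g$, the limit $p=\hat\Gamma_x(g)$ exists, and $\langle g,p\rangle\ge|p|^2$.*

For convex sets, (2) is the usual obtuse-angle inequality, with $\varepsilon=0$. Appendix A proves the general case.

### 4.3 Many Projected Steps

Consider a bounded deterministic sequence $z_t=(x_t,y_t)$ with $x_t\in\mathcal C$ and

$$
x_{t+1}=\Gamma(x_t+a_tG_t),\qquad G_t=h(z_t)+\xi_t.
$$

Here $h$ is continuous, $a_t>0$, $a_t\to0$ and $\sum a_t=\infty$. The variable $y_t$ holds any slower parameters. Put $p(z)=\hat\Gamma_x(h(z))$ for $z=(x,y)$.

Given $n$ and $\tau>0$, let $s_t=\sum_{k=n}^{t-1}a_k$, and let $m=m(n,\tau)$ be the first index with $s_m\ge\tau$. We call $n\le t\le m$ a *window*. Note that $s_m\to\tau$ as $n\to\infty$. Assume that there is a constant $K$ such that, for every $\tau>0$, as $n\to\infty$:

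- **(W1)** $\limsup\sum_{t=n}^{m-1}a_t|G_t|\le K\tau$.
- **(W2)** $\max_{n\le t\le m}|M_t|\to0$, where $M_t=\sum_{k=n}^{t-1}a_k\xi_k$.
- **(W3)** $\max_{n\le t\le m}|y_t-y_n|\to0$.

Over a short window, the iterates then move almost in a straight line.

**Lemma 2.** *Assume (W1)–(W3), and let $z_n\to z=(x,y)$ along a subsequence. For every $\varepsilon>0$ and every sufficiently small $\tau>0$, all large $n$ in the subsequence satisfy*

$$
|x_t-x-s_t\,p(z)|\le\varepsilon\tau\qquad(n\le t\le m).
$$

Appendix B contains the proof.

### 4.4 Limit Points of a Single Recursion

Call $z$ *stationary* if $p(z)=0$.

**Lemma 3.** *Assume (W1)–(W3). Let $V(x,y)$ be continuous, and differentiable in $x$. Suppose that $\langle\nabla_xV(z),p(z)\rangle>0$ at every nonstationary $z$, and that the values of $V$ at stationary limit points of $(z_t)$ contain no interval of positive length. Then every limit point of $(z_t)$ is stationary.*

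Appendix C contains the proof. It does not require $p$ to be continuous.

### 4.5 PG-RA Convergence

**Theorem 1.** *Under A1–A5 and R1–R5, $\operatorname{dist}(\theta_t,\hat{\mathcal Z})\to0$ with probability one.*

*Proof (outline).* Martingale convergence gives (W1)–(W3) for each recursion. We apply Lemma 3 to the critic with $V=-|F_\omega|^2$, to the representation with $V=-L$, and to the policy with $V=J_i$. Appendix D gives the details. ∎

As in the original definition, $J_i$ refers to the fixed map $f$. One could instead let the limiting decoder vary with $\theta$, and define $\hat{\mathcal Z}$ using the partial gradient $g(\theta)$ at that decoder. Such a field need not be a gradient, so a stability hypothesis must take the place of R5. If $g$ is continuous and replaces $\nabla J_i$ in R4, our proof applies unchanged with any Lyapunov function $V$ as in Lemma 3.

## 5 Analysis of the Assumptions

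**Proposition 1.** *There is an instance of PG-RA satisfying A1–A5, R1–R3 and R5 in which $\hat{\mathcal Z}=\{1\}$ but $\theta_t\to-1$ almost surely.*

*Proof.* Take states and actions in $\{0,1\}$, start state $0$, next state equal to the action, reward $4S-A$, and $\gamma=1/2$. Let $E\sim\mathcal N(\theta,1)$ in both states, $f(e)=\mathbf 1\{e>0\}$ and $\mathcal C=[-1,1]$. With $\Phi$ the standard normal distribution function,

$$
J_i(\theta)=-\Phi(\theta)+\sum_{t\ge1}2^{-t}\cdot3\Phi(\theta)=2\Phi(\theta).
$$

Hence $\hat{\mathcal Z}=\{1\}$.

Let the representation be exact from the start. Its decoder is $f$, and its encoder sends $(s,s')$ into $f^{-1}(s')$. The loss is identically zero, so $\phi_t$ is constant.

Use the linear critic $v_\omega(s)=\omega$, take steps as in R1 and at most one, and sample the state for each update from the current stationary distribution. Then

$$
\delta_t=4S_t-A_t-\omega_t/2,\qquad F_\omega=3\Phi(\theta)-\omega/2.
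$$

Each $\omega_{t+1}$ is a convex combination of $\omega_t$ and $2R_t$, so the critic is bounded. All the listed assumptions hold.

The score $E-\theta$ has mean zero and is independent of the state. Therefore

$$
F_\theta=-\mathbf E[\mathbf 1\{E>0\}(E-\theta)]=-\Phi'(\theta).
$$

The proof of Theorem 1 uses $J_i$ only through R4 and R5, and both hold with $-\Phi$ in its place. The only stationary point for ascent of $-\Phi$ on $\mathcal C$ is $-1$, so $\theta_t\to-1$. ∎

Thus the printed assumptions permit convergence to the worst policy in the class. Appendix F shows that R5 also cannot be dropped for general recursions satisfying R1–R4. We do not settle whether it can be dropped for those that arise from an MDP.

## 6 Conclusion

We proved the PG-RA convergence theorem under the conditions on which its original argument rests. (a) The proof stays in discrete time. (b) One lemma serves all three learners and includes the projection. (c) Each added condition has one identifiable role, and the theorem is false if they are all omitted.

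## References

- Aussel, D., Daniilidis, A., and Thibault, L. Subsmooth sets: functional characterizations and related concepts. *Trans. Amer. Math. Soc.*, 2005.
- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. 1990.
- Bhatnagar, S., Sutton, R. S., Ghavamzadeh, M., and Lee, M. Natural actor-critic algorithms. *Automatica*, 2009.
- Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.
- Borkar, V. S. *Stochastic Approximation: A Dynamical Systems Viewpoint*. 2009.
- Borowski, M. and Miasojedow, B. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.
- Chandak, Y., Theocharous, G., Kostas, J. E., Jordan, S. M., and Thomas, P. S. Learning action representations for reinforcement learning. *ICML*, 2019. arXiv:1902.00183.
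- Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- Deb, R. and Bhatnagar, S. N-timescale stochastic approximation: stability and convergence. arXiv:2112.03515, 2021.
- Ermoliev, Y. M. and Norkin, V. I. Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. *Cybernetics and Systems Analysis*, 1998.
- Hurley, M. Chain recurrence, semiflows, and gradients. *J. Dynam. Differential Equations*, 1995.
- Kushner, H. J. and Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. 1978.
- Nota, C. and Thomas, P. S. Is the policy gradient a gradient? *AAMAS*, 2020. arXiv:1906.07073.
- Nurminskii, E. A. Conditions for the convergence of the algorithms of nonlinear programming. *Kibernetika*, no. 6, 1972.
- Singh, R., Borkar, V. S., and Moulines, E. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
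- Tanaka, H. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 1979.
- Vidyasagar, M. Convergence of two time-scale stochastic approximation: a martingale approach. arXiv:2603.14481, 2026.
- Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
- Williams, D. *Probability with Martingales*. 1991.

# Appendix

## A Proof of Lemma 1

Both claims are immediate at interior points, so let $x$ be a boundary point.

(a) Put $q=\Gamma w$, so that $|q-x|\le2|w-x|$. For $w$ near $x$, the constraints active at $q$ are among those active at $x$, and their gradients are uniformly linearly independent. The KKT conditions for the nearest-point problem give

$$
w-q=\sum_{j:\,c_j(q)=0}\lambda_j\nabla c_j(q),\qquad\lambda_j\ge0.
$$

Uniform independence gives $\sum_j\lambda_j\le\kappa|w-q|$ for a constant $\kappa>0$. Each $c_j$ in this sum satisfies $c_j(v)\le0=c_j(q)$. Since $c_j$ is $C^1$, for $v$ and $q$ near $x$ we get

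$$
\langle\nabla c_j(q),v-q\rangle\le(\varepsilon/\kappa)|v-q|.
$$

Multiplying by $\lambda_j$ and summing proves (2).

(b) Put $d_s=(\Gamma(x+sg)-x)/s$. Then $|g-d_s|\le|g|$, so $d_s$ is bounded. Let $d$ and $d'$ be any two of its limit points as $s\downarrow0$. We use (2) with $w=x+sg$.

Taking $v=x$ gives $\langle g-d,d\rangle\ge0$ in the limit. Next take $v=x+s'd_{s'}$, and let first $s$ and then $s'$ tend to zero along the respective subsequences. This gives $\langle g-d,d'\rangle\le0$.

Thus $\langle g-d,d'-d\rangle\le0$. Adding the same inequality with $d$ and $d'$ exchanged gives $|d'-d|^2\le0$. So the limit $p$ exists, and $\langle g-p,p\rangle\ge0$. ∎

## B Proof of Lemma 2

Write $g=h(z)$ and $p=p(z)$. Define the error, the projection correction and the single projected step by

$$
u_t=x_t-x-s_tp,\qquad r_t=x_t+a_tG_t-x_{t+1},\qquad q_t=\Gamma(x+s_tg).
$$

Then

$$
u_{t+1}-u_t=-r_t+a_t(g-p)+a_t(h(z_t)-g)+a_t\xi_t.\tag{3}
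$$

Fix $\varepsilon\in(0,1)$, then take $\tau$ small, and then take $n$ large in the subsequence. The constants in $O(\cdot)$ depend on none of these choices.

Since $x_t\in\mathcal C$, we have $|r_t|\le a_t|G_t|$. By (W1), the window sums $\sum|r_t|$ and $\sum|u_{t+1}-u_t|$ are $O(\tau)$. We may assume $|u_n|\le\varepsilon\tau$. Hence $u_t=O(\tau)$, and the points $x_t$, $x_t+a_tG_t$, $x+s_tg$ and $q_t$ used below all lie within $O(\tau)$ of $x$. In particular, (2) applies to them.

By (W2), by (W3) with the continuity of $h$, and by the definition of $p$, respectively,

$$
|M_t|\le\varepsilon\tau,\qquad|h(z_t)-g|\le\varepsilon,\qquad|q_t-x-s_tp|\le\varepsilon s_t.
$$

The last bound gives $u_t=x_t-q_t+O(\varepsilon\tau)$.

Now use (2) twice, testing each projection against the result of the other. With $w=x_t+a_tG_t$ and $v=q_{t+1}$, it gives

$$
\langle-r_t,u_{t+1}\rangle\le O(\varepsilon\tau)\,|r_t|.
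$$

With $w=x+s_{t+1}g$ and $v=x_{t+1}$, we have $(w-\Gamma w)/s_{t+1}=g-p+O(\varepsilon)$, so it gives

$$
\langle g-p,u_{t+1}\rangle\le O(\varepsilon\tau).
$$

Combining these bounds with (3),

$$
\tfrac12\big(|u_{t+1}|^2-|u_t|^2\big)\le\langle u_{t+1}-u_t,u_{t+1}\rangle\le O(\varepsilon\tau)(a_t+|r_t|)+\langle a_t\xi_t,u_{t+1}\rangle.
$$

Sum over $n\le t<j$, for any $j\le m$. Summation by parts bounds the noise term:

$$
\sum_{t=n}^{j-1}\langle a_t\xi_t,u_{t+1}\rangle=\langle M_j,u_j\rangle-\sum_{t=n}^{j-1}\langle M_t,u_{t+1}-u_t\rangle=O(\varepsilon\tau^2).
$$

Therefore $|u_j|^2=O(\varepsilon\tau^2)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

## C Proof of Lemma 3

Suppose $z_n\to z=(x,y)$ along a subsequence, with $z$ nonstationary. By Lemma 2 and (W3), for small $\tau$ and large $n$ the window stays within $O(\tau)$ of $z$. Moreover, every limit of its endpoints $z_m$ has the form $(x+\tau p(z)+o(\tau),\,y)$. Since $\langle\nabla_xV(z),p(z)\rangle>0$, for any $\eta>0$ we can fix $\tau$ so that, along the subsequence,

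$$
\liminf_n V(z_m)>V(z)\qquad\text{and}\qquad\liminf_n\min_{n\le t\le m}V(z_t)>V(z)-\eta.\tag{4}
$$

The first inequality is impossible if $V(z_t)$ converges. It therefore suffices to prove that $V(z_t)$ converges.

Suppose it does not. By hypothesis we can choose

$$
\liminf V(z_t)<c'<c<\limsup V(z_t)
$$

so that no stationary limit point has value $c$. Consider the last visit to $[c,\infty)$ before each visit below $c'$. This gives pairs $n<n'$, with $n\to\infty$, such that

$$
V(z_n)\ge c,\qquad V(z_t)<c\quad(n<t\le n'),\qquad V(z_{n'})<c'.
$$

Conditions (W1) and (W3) imply $z_{t+1}-z_t\to0$, so $V(z_n)\to c$. Pass to a subsequence with $z_n\to z$. Then $V(z)=c$, so $z$ is nonstationary.

Apply (4) with $\eta=c-c'$. For large $n$, its second inequality forces $m<n'$, and hence $V(z_m)<c$. This contradicts its first inequality. ∎

## D Convergence of PG-RA

We use the following form of martingale convergence (Williams, 1991, Chapter 12). A series of martingale differences converges almost surely on the event that their conditional second moments have a finite sum.

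**For the window conditions.** Consider any of the three recursions, with steps $a_t$, direction $G_t$ and noise $\xi_t$. By A4 and A5, $\zeta_t$ is almost surely bounded. By R1, so are the mean direction and $\mathbf E[|\xi_t|^2\mid\mathcal F_t]$. Since $\sum a_t^2<\infty$, both

$$
\sum_t a_t\xi_t\qquad\text{and}\qquad\sum_t a_t\big(|\xi_t|-\mathbf E[\,|\xi_t|\mid\mathcal F_t]\big)
$$

converge almost surely. Fix a sample path on which this holds for all three recursions.

The first series gives (W2). The second gives a constant $K$ and numbers $\eta_n\to0$ such that

$$
\sum_{t=n}^{j-1}a_t|G_t|\le K\sum_{t=n}^{j-1}a_t+\eta_n\qquad\text{for all }j>n.\tag{5}
$$

This implies (W1). Each iterate moves by at most $2a_t|G_t|$ per step. The step sizes of a slower recursion have sum tending to zero over the windows of a faster one. So (5), applied to the slower recursions, gives (W3).

**For the critic.** Take $x=\omega$, $y=(\phi,\theta)$, $h=F_\omega$ and $V=-|F_\omega|^2$. By R2,

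$$
\langle\nabla_\omega V,F_\omega\rangle=2F_\omega^\top AF_\omega>0\qquad\text{when }F_\omega\ne0.
$$

The only stationary value is zero. By Lemma 3, $F_\omega$ vanishes at every limit point of $\zeta_t$.

**For the representation.** Take $x=\phi$, $y=\theta$, $h=F_\phi$ and $V=-L$. By R3, $\langle\nabla_\phi V,F_\phi\rangle=|F_\phi|^2$, and the only stationary value is zero. By Lemma 3, $F_\phi$ also vanishes at every limit point.

**For the policy.** By the last two steps and R4, the continuous function $F_\theta-\nabla J_i$ vanishes at every limit point of the bounded sequence $\zeta_t$. Hence $F_\theta(\zeta_t)-\nabla J_i(\theta_t)\to0$. Absorbing this difference into $\xi_t$ leaves $G_t$ unchanged and preserves (W2).

Take $x=\theta$, no variable $y$, $h=\nabla J_i$ and $V=J_i$. Lemma 1(b) gives $\langle\nabla V,p\rangle\ge|p|^2$, and R5 is the condition on stationary values. By Lemma 3, every limit point of $\theta_t$ lies in $\hat{\mathcal Z}$. Since $\mathcal C$ is compact, $\operatorname{dist}(\theta_t,\hat{\mathcal Z})\to0$. ∎

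This completes the proof of Theorem 1. The remaining two appendices are supplementary.

## E Sampling Along a Trajectory

The standard Poisson equation argument (Benveniste et al., 1990) extends Theorem 1 beyond the original noise model. Suppose that the step sizes are nonincreasing and that, given $\mathcal F_t$, the next state has law $P_{\zeta_t}(S_t,\cdot)$. Suppose each direction equals $F(\zeta_t,S_t)$ plus noise as in R1. Assume that $P_\zeta$ is irreducible, and that $P_\zeta$ and $F(\zeta,s)$ are locally Lipschitz in $\zeta$. Read R2–R4 as conditions on the stationary averages $F(\zeta)$.

The proof of (5) is unchanged, so only (W2) needs checking. Let $\Pi_\zeta$ be the matrix whose rows are the stationary distribution, and put

$$
\nu_\zeta=(I-P_\zeta+\Pi_\zeta)^{-1}\big(F(\zeta,\cdot)-F(\zeta)\big).
$$

This is locally Lipschitz in $\zeta$ and satisfies $\nu_\zeta-P_\zeta\nu_\zeta=F(\zeta,\cdot)-F(\zeta)$. The extra noise $F(\zeta_t,S_t)-F(\zeta_t)$ therefore equals

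$$
\big[\nu_{\zeta_t}(S_{t+1})-P_{\zeta_t}\nu_{\zeta_t}(S_t)\big]
+\big[\nu_{\zeta_t}(S_t)-\nu_{\zeta_{t+1}}(S_{t+1})\big]
+\big[\nu_{\zeta_{t+1}}(S_{t+1})-\nu_{\zeta_t}(S_{t+1})\big].
$$

After multiplication by $a_t$, each bracket has an almost surely convergent sum. The first converges by martingale convergence and the second by Dirichlet's test. For the third, the conditional means of $|\zeta_{t+1}-\zeta_t|^2$ are summable, so $\sum|\zeta_{t+1}-\zeta_t|^2<\infty$, and Cauchy–Schwarz applies. This proves (W2). ∎

## F The Condition on Stationary Values

We construct noiseless recursions that satisfy R1–R4, with a $C^1$ function $J$ in place of $J_i$, and that do not approach the stationary set. The mechanism is known from chain recurrence in gradient flows (Hurley, 1995).

Whitney (1935) gives $H\in C^1(\mathbb R^2)$ and an arc of critical points joining points $P$ and $Q$, with $H(P)=0$ and $H(Q)=1$. Let $(\chi(u),\psi(u))$ be a $2\pi$-periodic $C^1$ curve that goes once around the triangle

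$$
(0,0)\to(0,1)\to(1,0)\to(0,0),
$$

with zero velocity exactly at the vertices. For $\theta=(v,\rho\cos u,\rho\sin u)\in\mathbb R^4$, set

$$
J(\theta)=\chi(u)H(v)+\psi(u),\qquad\mathcal C=\{|v|\le R,\ \tfrac12\le\rho\le2\},
$$

where the arc lies in $|v|<R$.

Keep $\rho=1$. With $v=Q$, the first edge gives a circular arc along which $\nabla J$ is tangent and has length $\psi'(u)$. Its end is joined back to its start by a path of critical points of $J$, in four parts:

1. Follow the second edge with $v=Q$.
2. Move $v$ to $P$ along Whitney's arc.
3. Follow the third edge with $v=P$.
4. Move $v$ back to $Q$.

Define $\theta_t$ in laps. On lap $k$, traverse the circular arc with angle increments $\alpha_t^\theta(\psi'(u_t)+1/k)$. Return with steps of length $\alpha_t^\theta/k$ along a polygonal path in the open set $\{|\nabla J|<1/k\}\cap\operatorname{int}\mathcal C$. Such a path exists because this set contains the critical path. Shorten steps to land on endpoints and corners.

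Each lap ends because $\sum\alpha_t^\theta=\infty$. By construction,

$$
\theta_{t+1}=\theta_t+\alpha_t^\theta\big(\nabla J(\theta_t)+b_t\big),\qquad b_t\to0.
$$

Every point of the circular arc is a limit point, including points at positive distance from the stationary set.

Finally, take $F_\omega=-\omega$, $F_\phi=-\phi$, $\phi_0=1$ and $\alpha_t^\phi<1$. Then $\phi_t$ decreases strictly to zero, so linear interpolation gives a continuous function $\beta$ with $\beta(\phi_t)=b_t$ and $\beta(0)=0$. With $F_\theta=\nabla J(\theta)+\beta(\phi)$, the iterates are bounded and R1–R4 hold. ∎
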